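# Sharp Iterated-Logarithm Anti-Concentration for Martingales with Unbounded Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to zero a martingale can stay, uniformly over time, if each step is at least as large as a coin flip in conditional mean. When $\|M_t\|_p=O(\sqrt t)$, the smallest possible constant in the law of the iterated logarithm is $\sqrt{2(1-1/p)}$. When the conditional variances are bounded it is $\sqrt2$, with no Lindeberg condition. Weakening that bound by logarithmic factors first shrinks the constant and then changes the rate. In each case we derive an exact integral test from a finite-time anti-concentration inequality.

## 1. Introduction

The lower half of the law of the iterated logarithm (LIL) limits how narrow a time-uniform concentration bound can be. Balsubramani [1] gave it a finite-time form. His concentration bounds cover broad classes of martingales, but his anti-concentration bound covers only the Rademacher random walk, the sum of independent fair signs. For that walk the asymptotic picture is classical. Call $\phi$ a *boundary function* if it is a nondecreasing map $[1,\infty)\to[3,\infty)$.

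**Theorem 1 (Kolmogorov–Erdős test [5]).** *Let $M_t$ be the Rademacher random walk and $\phi$ a boundary function. The probability that $M_t\ge\phi(t)\sqrt t$ infinitely often is $1$ or $0$ according as $\int_1^\infty\phi(t)e^{-\phi(t)^2/2}\,dt/t$ diverges or converges.*

We ask whether a martingale that moves at least as much as this walk can be better concentrated. Take $M_0=0$, and write $\xi_t=M_t-M_{t-1}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Call $M$ *nondegenerate* if
$$\mathbb E_{t-1}|\xi_t|\ge1\quad\text{a.s. for all }t\ge1 .$$

It can. A small chance of a large outward jump pays for an inward drift, and if these chances are summable, the jumps eventually cease while the drift remains. Our first result gives the limit of this effect when $M_t$ is on the scale of the central limit theorem (CLT).

**Theorem 2.** *Let $1<p<\infty$ and $q=p/(p-1)$. Suppose $M$ is nondegenerate and $\|M_t\|_p=O(\sqrt t)$. If a boundary function satisfies*
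$$\int_1^\infty e^{-q\phi(t)^2/2}\,\frac{dt}t=\infty,\tag{1}$$
*then almost surely $M_t\ge\phi(t)\sqrt t$ infinitely often. In particular,*
$$\limsup_{t\to\infty}\frac{M_t}{\sqrt{t\log\log t}}\ge\sqrt{2\left(1-\frac1p\right)}\quad\text{a.s.}\tag{2}$$

The second result assumes a conditional moment bound instead. Throughout, $L:[0,\infty)\to[1,\infty)$ is nondecreasing, and $L(x)/x^\epsilon$ is eventually nonincreasing for every $\epsilon>0$.

**Theorem 3.** *Suppose $M$ is nondegenerate and, for a constant $K$,*
$$\mathbb E_{t-1}\big[\xi_t^2/L(|\xi_t|)\big]\le K\quad\text{a.s. for all }t.\tag{3}$$
*If a boundary function satisfies*
$$\int_1^\infty\frac{\phi(t)e^{-\phi(t)^2/2}}{L(t)}\,\frac{dt}t=\infty,\tag{4}$$
*then almost surely $M_t\ge\phi(t)\sqrt t$ infinitely often.*

For $L\equiv1$, this extends the divergence half of Theorem 1 to every nondegenerate martingale with bounded conditional variances.

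### 1.1. Optimality of Theorems 2 and 3

Both tests are exact, even for two-sided boundaries and even if every step has size at least one.

**Theorem 4.** *Let $\phi$ be a boundary function. In each case below there is a martingale with $|\xi_t|\ge1$ for all $t$ such that, almost surely, $|M_t|<\phi(t)\sqrt t$ for all large $t$.*

*(a) If the integral in (1) converges, it can be chosen to satisfy $\|M_t\|_p=O(\sqrt t)$ and Donsker's invariance principle.*

*(b) If the integral in (4) converges, it can be chosen to satisfy (3), for any given $K>1$.*

Write $\log_v$ for the $v$-fold logarithm. Taking $\phi^2=\frac2q(\log_2t+2\log_3t)$ for large $t$ shows that equality is attained in (2). For example, a martingale with $|\xi_t|\ge1$ and $\mathbb EM_t^2=O(t)$ can satisfy the standard CLT and have LIL constant $1$, but no smaller constant is possible.

Theorems 3 and 4(b) similarly give the envelopes $e(t)$ below. Every nondegenerate martingale satisfying (3) has $\limsup M_t/e(t)\ge1$, and one of them has $\limsup|M_t|/e(t)=1$.

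| $L(x)$ for large $x$ | $e(t)$ |
|---|---|
| $(\log x)^a$, $\ 0\le a<1$ | $\sqrt{2(1-a)\,t\log\log t}$ |
| $\log x$ | $\sqrt{2t\log\log\log t}$ |
| $\log x\,\log_2x\cdots\log_vx$ | $\sqrt{2t\log_{v+2}t}$ |

If $\int^\infty dx/(xL(x))<\infty$, the martingale can remain within $\pm3\sqrt t$ from some time on.

### 1.2. Paper Outline

Section 2 states the finite-time inequalities behind Theorems 2 and 3. It also identifies the largest probability of staying inside a boundary on the CLT scale, which is a power of the Brownian probability. Section 3 proves the anti-concentration bounds, and Section 4 builds the martingales of Theorem 4. Section 5 contains the remaining proofs.

## 2. Finite-Time Anti-Concentration Bounds for Martingales

The letters $c,C$ denote positive constants, absolute unless stated otherwise. We measure the size of a step with Huber's function
$$h(x)=x^2\ \ (|x|\le1),\qquad h(x)=2|x|-1\ \ (|x|>1).$$
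It is convex and $2$-Lipschitz, and $\sqrt h$ is $1$-Lipschitz. Also $h(x)\le\min(x^2,2|x|)$, and $h(rx)\ge r^2h(x)$ for $0\le r\le1$.

A *clock* for $M$ is a process $U_t=\sum_{i\le t}u_i$, where $u_t\in[0,1]$ is predictable and $u_t\le\mathbb E_{t-1}h(\xi_t)$. By Jensen's inequality, $U_t=t$ is a clock for every nondegenerate martingale. If $|\xi_t|\le1$, the cumulative conditional variance is a clock.

### 2.1. Crossing Bounds

In the next two theorems $\phi\ge1$ is a number.

**Theorem 5 ($L^p$ Bound).** *Let $S\ge\phi^6$ and $T\ge2^{24}S$ be integers. Suppose $M$ is nondegenerate and $\|M_t\|_p\le A\sqrt t$ for $S\le t\le T$, where $A\ge1$. Then $P=\Pr(\exists t\le T:M_t\ge\phi\sqrt{t\vee S})$ satisfies*
$$P\ \ge\ c_p\,(1-P)^q\,A^{-q}\,e^{-q\phi^2/2}\,\log(T/S),$$
*where $c_p>0$ depends only on $p$.*

**Theorem 6 (Conditional Variance Bound).** *Suppose $M$ has a clock with $\mathbb E_{t-1}\xi_t^2\le Ku_t$ for all $t$, where $K\ge1$. Let $S\ge K\phi^6$, $T\ge2^{24}S$ and $\sigma=\min\{t:U_t\ge T\}$. Then*
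$$\Pr\Big(\sigma<\infty,\ M_t<\phi\sqrt{U_t\vee S}\ \text{ for all }t\le\sigma\Big)\le(S/T)^{\,c\,\phi e^{-\phi^2/2}/K}.$$

The factor $1/K$ reflects an exact law.

**Theorem 7 (Exact Power).** *Let $K>1$, and let $\mathcal M_K$ be the class of nondegenerate martingales with $\mathbb E_{t-1}\xi_t^2\le K$.*

*(a) Let $\mathcal A$ be any set of $n$-step paths with steps $\pm1$. Some $M\in\mathcal M_K$ follows a path in $\mathcal A$ with probability at least $(2^{-n}|\mathcal A|)^{2/(K+1)}$.*

*(b) Let $b:[0,1]\to(0,\infty)$ be continuous and nondecreasing, and let $W$ be a standard Brownian motion. Then*
$$\lim_{n\to\infty}\ \sup_{M\in\mathcal M_K}\Pr\big(|M_t|\le\sqrt n\,b(t/n)\ \ \forall t\le n\big)=\Pr\big(|W_s|\le b(s)\ \ \forall s\le1\big)^{2/(K+1)}.$$

### 2.2. Discussion

**Remark 1 (Tradeoff Between Time and Confidence).** Let $U_t=t$, $S\le\sqrt T$ and $\delta\le1/2$. Subject to their conditions on $\phi$, $S$ and $T$, Theorems 5 and 6 give crossing probability at least $\delta$ at the respective levels
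$$\phi^2=\frac2q\log\frac{c_{p,A}\log T}\delta\qquad\text{and}\qquad\phi^2=2\log\frac{c\log T}{K\delta}.$$
This is the form of the tradeoff in [1, Theorem 3], whose leading constant is $2/3$.

**Remark 2 (Optimality of Theorem 6).** For $U_t=t$ and all admissible $\phi,K,S,T$, the exponent in Theorem 6 is correct up to an absolute constant. See Section 5.3.

Lower LILs and integral tests for general martingales have been proved under predictable bounds on the increments [6, 15, 17, 18], or under tail conditions that make large increments negligible [10, 12]. Such hypotheses exclude the mechanism studied here. The class $\mathcal M_K$ is the conditional Marcinkiewicz–Zygmund class, for which Gundy [7] and Davis [2] proved qualitative results on convergence and oscillation. To our knowledge, the constant in (2), the tests (1) and (4), and the power $2/(K+1)$ are new.

Finite-time upper bounds have been developed extensively since [1]; see [9]. In the other direction, Ramdas et al. [13, Section 8.2] show that Ville's inequality is nearly tight under restrictions on the increments. De la Peña et al. [3] decompose its slack exactly, with the expected overshoot as one term. Our results determine how much overshoot can matter at the iterated-logarithm scale.

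Durrett, Kesten and Lawler [4] showed that adaptively chosen heavy-tailed fair bets can produce a lasting drift. Fixed-time concentration of controlled martingales with bounded steps is studied in [8, 11].

## 3. Proof of the Anti-Concentration Bounds

For $\lambda>0$ define
$$\chi(\lambda)=\tfrac12\lambda^2e^{-\lambda},\qquad\psi(\lambda)=\log(1+\chi(\lambda)),\qquad Z^\lambda(s,x)=e^{\lambda x-\psi(\lambda)s}.$$
The process $Z^\lambda(U_t,M_t)$ need not be integrable. We therefore bound its averages from below by a martingale whose increments grow only linearly in $\xi_t$.

**Lemma 8.** *Let $U$ be a clock for $M$. Let $\pi$ be a finite nonzero measure on $(0,\lambda_+]$ with $\lambda_+\le1$, and put $Y=\int Z^\lambda\,\pi(d\lambda)$. Then*
$$Y(U_t,M_t)\ge Y(U_{t-1},M_{t-1})+D_t\zeta_t,$$
*where $D_t$ is predictable, $0<D_t\le\partial_xY(U_{t-1},M_{t-1})$, and $\zeta_t$ is a martingale difference satisfying*
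$$\zeta_t\le2|\xi_t|,\qquad\mathbb E_{t-1}(\zeta_t-\xi_t)^2\le\lambda_+^2\,\mathbb E_{t-1}\xi_t^2.$$

*Proof.* The function $y\mapsto e^{\lambda y}-\chi(\lambda)h(y)$ is convex, so it is at least its tangent $1+\lambda y$. Put $g_t=u_th(\xi_t)/\mathbb E_{t-1}h(\xi_t)$, with $0/0=0$. Then $0\le g_t\le h(\xi_t)\le2|\xi_t|$ and $\mathbb E_{t-1}g_t=u_t$. With $z=Z^\lambda(U_t,M_{t-1})$,
$$Z^\lambda(U_t,M_t)\ge z(1+\lambda\xi_t+\chi g_t),\qquad Z^\lambda(U_{t-1},M_{t-1})=z(1+\chi)^{u_t}\le z(1+\chi u_t).$$
Subtract and integrate. The claims follow with $D_t=\int\lambda z\,d\pi$ and $\zeta_t=\xi_t+\alpha_t(g_t-u_t)$, where $\alpha_t=D_t^{-1}\int\chi z\,d\pi\in[0,\lambda_+/2]$. ∎

For $\phi\ge1$, $S\ge\phi^6$ and $T\ge2^{24}S$, set
$$\lambda_-=\frac{8\phi}{\sqrt T},\qquad\lambda_+=\frac\phi{4\sqrt S},\qquad\bar s=s\vee S,\qquad\ell=\ell(s)=\frac1{4\phi\sqrt{\bar s}}\le\lambda_+.$$
The following estimates are proved in Section 5.1.

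**Lemma 9.** *Let $s\ge0$ and $x\le\phi\sqrt{\bar s}+1$, and write $Z^\lambda=Z^\lambda(s,x)$.*

*(a) If $\lambda\le\ell$, then $Z^\lambda\le1+\lambda/\ell$.*

*(b) $\int_0^{\lambda_+}Z^\lambda\,d\lambda\le Ce^{\phi^2/2}/\sqrt{\bar s}$ and $\int_\ell^{\lambda_+}Z^\lambda\,d\lambda/\lambda\le Ce^{\phi^2/2}/\phi$.*

*(c) If $s\ge T$ and $x\le\phi\sqrt s$, then $\int_{\lambda_-}^{\lambda_+}Z^\lambda\,d\lambda/\lambda\le1/2$.*

In the next two proofs, $\tau=\min\{t:M_t\ge\phi\sqrt{U_t\vee S}\}$.

### 3.1. Proof of Theorem 5

Take $U_t=t$ and $\pi(d\lambda)=d\lambda/\lambda$ on $[\lambda_-,\lambda_+]$. Its mass is $\Lambda=\frac12\log(T/S)-\log32$, so $\Lambda-\frac12\ge\frac14\log(T/S)$. By Lemma 9(a,b), for $1\le t\le\tau$,
$$Y(t-1,M_{t-1})\le\Lambda+Ce^{\phi^2/2},\qquad D_t\le Ce^{\phi^2/2}/\sqrt{t\vee S}.$$
Hence $\Gamma_t=\Lambda+\sum_{i\le t\wedge\tau}D_i\zeta_i$ is a martingale. By Lemma 8, $\Gamma_t\le Y(t,M_t)$ for $t\le\tau$.

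Let $\Xi=\max_{t\le T}|\xi_t|/\sqrt{t\vee S}$. If $\tau>T$, then $\Gamma_T\le1/2$ by Lemma 9(c). If $\tau\le T$, then
$$\Gamma_T=\Gamma_{\tau-1}+D_\tau\zeta_\tau\le\Lambda+Ce^{\phi^2/2}(1+\Xi).$$
Since $\mathbb E\Gamma_T=\Lambda$, Hölder's inequality gives
$$(\Lambda-\tfrac12)(1-P)\le Ce^{\phi^2/2}\,\mathbb E\big[(1+\Xi)\mathbf 1_{\tau\le T}\big]\le Ce^{\phi^2/2}\,\|1+\Xi\|_p\,P^{1/q}.\tag{5}$$

On each range $2^jS\le t\vee S<2^{j+1}S$, bound $|\xi_t|$ by $2\max_{s\le T\wedge2^{j+1}S}|M_s|$. By Doob's $L^p$ inequality, each range contributes at most $(2\sqrt2\,qA)^p$ to $\mathbb E\,\Xi^p$. So $\|1+\Xi\|_p\le C_pA\log^{1/p}(T/S)$. Substitute this into (5) and raise to the power $q$. ∎

### 3.2. Proof of Theorem 6

Here we avoid the loss in Hölder's inequality by raising a complement of $Y$ to a small power.

**Lemma 10.** *For $0<\theta\le1/2$ and all real $z$,*
$$(1+z)_+^\theta\le1+\theta z-\frac\theta{16}h(z)+\frac{\theta^2}3z^2.$$

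*Proof.* On $(-1,1]$ we have $\theta(1-\theta)(1+z)^{\theta-2}\ge\theta/8$. So $(1+z)^\theta+\theta h(z)/16$ is concave on $[-1,\infty)$ and lies below its tangent $1+\theta z$. For $z<-1$, the right side is at least $1-\frac98\theta|z|+\frac13\theta^2z^2$, which is positive because $(9/8)^2<4/3$. ∎

*Proof of Theorem 6.* Let $\beta=c_0\phi e^{-\phi^2/2}$, where $c_0\le1/2$ will be a small absolute constant. Take $\pi(d\lambda)=\beta\lambda^{-1-\beta}d\lambda$ on $[\lambda_-,\lambda_+]$, and define
$$w(s,x)=\lambda_-^{-\beta}-Y(s,x),\qquad\text{so that}\quad w(0,0)=\lambda_+^{-\beta}.$$

First we show that $w(s,x)>0$ for $x\le\phi\sqrt{\bar s}+1$. With $\ell'=\ell\vee\lambda_-$,
$$w=(\ell')^{-\beta}-\int_{\lambda_-}^{\ell'}(Z^\lambda-1)\,d\pi-\int_{\ell'}^{\lambda_+}Z^\lambda\,d\pi.$$
The first integral vanishes unless $\ell'=\ell$. In that case it is at most $\frac\beta{1-\beta}\ell^{-\beta}$ by Lemma 9(a). The second is at most $Cc_0(\ell')^{-\beta}$ by Lemma 9(b). So $w>0$ once $c_0$ is small. By convexity of $Y$ in $x$,
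$$\partial_xY(s,x)\le Y(s,x+1)-Y(s,x)\le w(s,x)\qquad\text{for }x\le\phi\sqrt{\bar s}.\tag{6}$$

Write $w_t=w(U_t,M_t)$. For $t\le\tau$, Lemma 8 and (6) give
$$w_t\le w_{t-1}(1-r_t\zeta_t),\qquad r_t=D_t/w_{t-1}\in(0,1].$$
Since $\lambda_+\le1/(4\sqrt K)$, the conditional $L^2$ distance between $\zeta_t$ and $\xi_t$ is at most $\sqrt{u_t}/4$. As $\sqrt h$ is $1$-Lipschitz, Minkowski's inequality yields
$$\mathbb E_{t-1}h(\zeta_t)\ge\tfrac9{16}u_t,\qquad\mathbb E_{t-1}\zeta_t^2\le\tfrac{25}{16}Ku_t.$$
Take $\theta=1/(15K)$. By Lemma 10 and $h(r\zeta)\ge r^2h(\zeta)$,
$$\mathbb E_{t-1}(1-r_t\zeta_t)_+^\theta\le1-\frac{\theta r_t^2u_t}{16}\left(\frac9{16}-\frac59\right)\le1.$$
Thus $(w_{t\wedge\tau})_+^\theta$ is a nonnegative supermartingale.

On the event in the theorem, $\sigma<\tau$, and Lemma 9(c) gives $w_\sigma\ge\lambda_-^{-\beta}(1-\beta/2)\ge(2\lambda_-)^{-\beta}$. By optional stopping, the event has probability at most
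$$(2\lambda_-/\lambda_+)^{\beta\theta}=(2^{12}S/T)^{\beta\theta/2}\le(S/T)^{\beta\theta/4}.\qquad∎$$

### 3.3. Proof of Theorems 2 and 3

Write the integral in (1) or (4) as $\int g(t)\,dt/t$. In both cases $g$ is nonincreasing. Put $t_n=2^{4^n}$ and $\phi_n=\phi(t_{n+1})$. Divergence implies
$$\sum_n4^ng(t_{n+1})=\infty.\tag{7}$$
The terms with $\phi_n>n$ have a finite sum, so from now on we consider only large $n$ with $\phi_n\le n$.

Call $t$ a *crossing* if $M_t\ge\phi(t)\sqrt t$. Suppose, for a contradiction, that with probability $\gamma>0$ there is no crossing from some fixed time $t_*$ on. Let $G_n$ be the event that there is no crossing in $[t_*,t_n]$ and $|M_{t_n}|\le nt_n$. Under either hypothesis $\mathbb E|M_t|=O(t)$, so $\Pr(G_n)\ge\gamma/2$ for large $n$.

Conditionally on $G_n$, the process $M'_t=M_{t_n+t}-M_{t_n}$ is a nondegenerate martingale. Set
$$S=t_n^3,\qquad T=t_{n+1}-t_n,\qquad\phi'=\phi_n+1/\phi_n.$$
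Then $\log(T/S)\ge c\,4^n$ and $(\phi')^2\le\phi_n^2+3$. Let $E_n$ be the event that $M'_t\ge\phi'\sqrt{t\vee S}-2t_n$ for some $t\le T$. On $G_n\cap E_n$, for this $t$,
$$M_{t_n+t}\ge\phi_n\sqrt t+t_n^{3/2}/n-(n+2)t_n\ge\phi_n\sqrt{t_n+t}.$$
This is a crossing in $[t_n,t_{n+1}]$. The events $G_n\cap E_n$ are therefore disjoint, and
$$\sum_n\Pr(E_n\mid G_n)\le2/\gamma.\tag{8}$$
Below, $c'>0$ denotes a constant independent of $n$.

*Theorem 2.* Suppose $\|M_t\|_p\le A\sqrt t$. Conditionally on $G_n$, we have $\|M'_t\|_p\le3A(2/\gamma)^{1/p}\sqrt t$ for $t\ge S$. Theorem 5 gives
$$\Pr(E_n\mid G_n)\ge c'\min\big(1,4^ng(t_{n+1})\big),$$
so (7) contradicts (8). For (2), take $\phi^2=\frac2q\log\log t$ for large $t$.

*Theorem 3.* We may assume $K\ge1$. Let $K_n=KL(t_{n+1})=t_n^{o(1)}$ and $\epsilon=K_n/t_{n+1}$. By (3) and the monotonicity of $L(x)$ and $L(x)/x$,
$$\mathbb E_{t-1}\big[\xi_t^2\mathbf 1_{|\xi_t|\le t_{n+1}}\big]\le K_n,\qquad\mathbb E_{t-1}\big[|\xi_t|\mathbf 1_{|\xi_t|>t_{n+1}}\big]\le\epsilon.$$
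Form a martingale $M''$ from $M'$ by replacing increments of size above $t_{n+1}$ with zero and then centering conditionally. Each increment changes by at most $2\epsilon$ in conditional $L^1$. Since $h$ is $2$-Lipschitz, $(1-4\epsilon)t$ is a clock for $M''$.

Apply Theorem 6 to $M''$ with parameters $2K_n$, $\phi'$, $(1-4\epsilon)S$ and $(1-4\epsilon)T$. With conditional probability at least $c'\min(1,4^ng(t_{n+1}))$, some $t\le T$ has
$$M''_t\ge\phi'\sqrt{(1-4\epsilon)(t\vee S)}\ge\phi'\sqrt{t\vee S}-t_n.$$
By Markov's inequality, $\max_{t\le T}|M'_t-M''_t|$ exceeds $t_n$ with conditional probability at most $2K_n/t_n$, which is summable. Again (7) contradicts (8). ∎

### 3.4. Proof Discussion

Averaging exponential processes over $\lambda$ is the method of Robbins and Siegmund [14], and we take its use for anti-concentration from [1]. Power-law weights for square-root boundaries go back to Shepp [16]. Inequality (5) is in the spirit of the Paley–Zygmund inequality.

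The argument of [1] needs the averaged process to grow by a bounded factor at the crossing (Lemma 16 there), which fails for unbounded increments. Lemmas 8 and 10 replace that step. The power $w^\theta$ is a relative of the power transformation that linearizes certain stochastic control problems [19].

## 4. Proof of Theorem 4 (Extremal Martingales)

### 4.1. Preliminaries and Proof Overview

We confine a walk with steps $\pm1$ by giving it an inward drift, and then cancel that drift with rare jumps.

**Lemma 11.** *Let $X$ have $X_0=0$, steps $\pm1$, and drift $\mu_t=\mathbb E[X_{t+1}-X_t\mid X_0,\dots,X_t]$. Let $J_t\ge2$ be a function of $X_0,\dots,X_t$. Let $\Theta_t$ be i.i.d. uniform on $[0,1]$ and independent of $X$. Then*
$$M_t=X_t-\sum_{s<t}\operatorname{sgn}(\mu_s)\,J_s\,\mathbf 1\{\Theta_s<|\mu_s|/J_s\}$$
*is a martingale with $|\xi_t|\ge1$. If $\sum_t\mathbb E[|\mu_t|/J_t]<\infty$, then $M_t-X_t$ is almost surely eventually constant.*

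*Proof.* Use $\mathcal F_t=\sigma(X_0,\dots,X_t,\Theta_0,\dots,\Theta_{t-1})$. The term with index $s$ in the sum has conditional mean $\mu_s$, and $|\xi_{s+1}|\in\{1,J_s-1,J_s+1\}$. The last claim is the Borel–Cantelli lemma. ∎

Fix a large $k_0$. For $k\ge k_0$ define
$$I_k=[2^k,2^{k+1}),\qquad\phi_k=\min(\phi(2^k),k),\qquad\lambda_k=2\phi_k2^{-k/2}\le1,$$
and put $b(t)=(\phi_k-1/\phi_k)\sqrt t$ for $t\in I_k$. Then $\phi(t)\sqrt t-b(t)\to\infty$. So it is enough to keep $|X_t|\le b(t)+O(1)$ with a finite expected number of jumps, while meeting the moment conditions.

Both constructions use the averages
$$Y_k(t,x)=5\cdot2^{k/2}e^{-\phi_k^2/2}\int_0^{\lambda_k}\frac{\cosh\lambda x}{\cosh^t\lambda}\,d\lambda,\qquad a_k=Y_k(0,0)=10\phi_ke^{-\phi_k^2/2}\le\frac12.$$
Let $\Delta_k$ be the same expression with $\sinh(\lambda|x|)\tanh\lambda$ in place of $\cosh\lambda x$. Then
$$Y_k(t+1,|x|\pm1)=Y_k(t,x)\pm\Delta_k(t,x),\qquad0\le\Delta_k\le\lambda_kY_k.\tag{9}$$

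**Lemma 12.** *If $t\in I_k$ and $|x|\ge b(t)$, then $Y_k(t,x)\ge1$ and $\Delta_k(t,x)\ge\lambda_k/12$.*

*Proof.* Let $\rho=\phi_k-1/\phi_k$, and restrict the integral to $y=\lambda\sqrt t\in[\rho-1,\rho+1]$. Since $\phi_k\ge3$, on this range $\lambda_k/6\le\lambda\le\lambda_k$ and $\lambda|x|\ge4$. There the integrand is at least
$$\tfrac12e^{\rho y-y^2/2}\ge\tfrac12e^{\phi_k^2/2-1-(y-\rho)^2/2}.$$
So the range contributes at least $\frac5{2\sqrt2\,e}\int_{-1}^1e^{-v^2/2}dv>1$ to $Y_k$. On the same range, $\tanh(\lambda|x|)\tanh\lambda\ge\lambda/2\ge\lambda_k/12$. ∎

### 4.2. Proof of Theorem 4(a)

Force $X$ to step toward zero whenever $t\ge2^{k_0}$ and $|X_t|\ge b(t)$, and let it take a fair step otherwise. As $b$ is nondecreasing, $|X_t|\le b(t)+O(1)$.

Let $R_k$ count the forced steps at times in $I_k$. By (9) and Lemma 12, the nonnegative process $Y_k(t,X_t)$ is a supermartingale that loses at least $\lambda_k/12$ at each of these steps. Therefore
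$$\mathbb ER_k\le12a_k/\lambda_k=60\cdot2^{k/2}e^{-\phi_k^2/2}.\tag{10}$$
Apply Lemma 11 with jump size $J^{(k)}=2^{k/2}e^{(q-1)\phi_k^2/2}$ on $I_k$. The number $N_k$ of jumps there has mean at most $60e^{-q\phi_k^2/2}$. This is summable because the integral in (1) converges.

We next bound $\|M_t\|_p$. For every $\lambda$, the process $\cosh(\lambda X_t)/\cosh^t\lambda$ is a supermartingale. Hence $\mathbb E\cosh(\lambda X_t)\le e^{\lambda^2t/2}$, and $\|X_t\|_r\le C_r\sqrt t$ for every $r<\infty$. A forced step in $I_k$ changes $X_t^2$ by $1-2|X_t|\le1-2\cdot2^{k/2}$. Summing the changes of $X_t^2$ over $I_k$ gives
$$2\cdot2^{k/2}R_k\le X_{2^k}^2+2^k+2\sum_{t\in I_k\text{ fair}}X_t(X_{t+1}-X_t).$$
By Burkholder's inequality in $L^{p\vee2}$, the last sum has $L^p$ norm at most $C_p2^k$. So $\|R_k\|_p\le C_p2^{k/2}$.

Given $X$, the variable $N_k$ is binomial with mean $\nu=R_k/J^{(k)}$. By Rosenthal's inequality, its $p$-th moment is at most $C_p(\nu+\nu^p)$. Using (10) and $(p-1)(q-1)=1$,
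$$\mathbb E(J^{(k)}N_k)^p\le C_p\big((J^{(k)})^{p-1}\,\mathbb ER_k+\mathbb ER_k^p\big)\le C_p2^{kp/2}.$$
Thus $\|M_t\|_p\le\|X_t\|_p+\sum_{2^k\le t}\|J^{(k)}N_k\|_p=O(\sqrt t)$.

Finally, replace the forced steps of $X$ by fresh fair signs to get a Rademacher walk $\widetilde X$. Since $\phi_k\to\infty$, (10) gives
$$\mathbb E\max_{s\le t}|M_s-\widetilde X_s|\le3\sum_{2^k\le t}\mathbb ER_k=o(\sqrt t).$$
So $M$ inherits the invariance principle from $\widetilde X$. ∎

### 4.3. Proof of Theorem 4(b)

Under (3), a forced step would carry a jump probability bounded away from zero. We use instead a small drift modeled on Doob's conditioning transform.

Put $w_k(t)=1-Y_k(t,X_t)$. Call $k$ *live* at time $t$ if $w_k(s)>2^{-k/8}$ for all $s\le t$. Set $m_k(t)=\Delta_k(t,X_t)/w_k(t)$ if $k$ is live, and $m_k(t)=0$ otherwise. By (9), for $k_0$ large,
$$2m_k(t)\le2\lambda_k2^{k/8}\le2^{-k/4}.\tag{11}$$
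So $m(t)=\max_km_k(t)$ is attained. Let $X$ step toward zero with probability $\frac12+m(t)$. At zero, $m(t)=0$ and the step is fair. Thus $|\mu_t|=2m(t)$.

For live $k$, (9) gives $w_k(t+1)=w_k(t)(1\pm m_k)$, with the plus sign for an inward step. Since $m\ge m_k$ and $w_k\le1$,
$$\mathbb E_t\frac1{w_k(t+1)}=\frac1{w_k(t)}\cdot\frac{1-2mm_k}{1-m_k^2}\le\frac1{w_k(t)}-m_k^2.$$
Hence $w_k(t)^{-1}-1+\sum_{s<t}m_k(s)^2$, stopped when $k$ ceases to be live, is a nonnegative supermartingale. It starts at $a_k/(1-a_k)\le2a_k\le1$, so
$$\mathbb E\sum_tm_k(t)^2\le2a_k,\qquad\Pr(k\text{ ever ceases to be live})\le2\cdot2^{-k/8}.\tag{12}$$
Almost surely all large $k$ stay live forever. By Lemma 12, $|X_t|<b(t)$ for all large $t$.

Let $\epsilon=(K-1)/4$. When $\mu_t\ne0$, use the jump size
$$J_t=\epsilon\,L(|\mu_t|^{-1/2})/|\mu_t|.$$
For $k_0$ large, (11) ensures $J_t\ge2|\mu_t|^{-1/2}\ge2$. When a jump occurs, $|\mu_t|^{-1/2}\le|\xi_{t+1}|\le2J_t$. Therefore
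$$\mathbb E_t\frac{\xi_{t+1}^2}{L(|\xi_{t+1}|)}\le1+\frac{|\mu_t|}{J_t}\cdot\frac{4J_t^2}{L(|\mu_t|^{-1/2})}=K.$$
Applying (11) to the index attaining $m(t)$, and then (12), gives
$$\sum_t\mathbb E\frac{|\mu_t|}{J_t}\le\sum_k\sum_t\frac{4\,\mathbb Em_k(t)^2}{\epsilon L(2^{k/8})}\le\frac8\epsilon\sum_k\frac{a_k}{L(2^{k/8})}.$$
With $g=\phi e^{-\phi^2/2}/L$, the $k$-th term of the last sum is at most $10g(2^{k/8})+10ke^{-k^2/2}$. This is summable because the integral in (4) converges. ∎

## 5. Remaining Proofs

### 5.1. Proof of Lemma 9

For (a), note that $\lambda x\le2\lambda\phi\sqrt{\bar s}=\lambda/(2\ell)$, and that $e^v\le1+2v$ on $[0,1/2]$.

For $\lambda\le\lambda_+\le1/(4\phi^2)$ we have
$$\psi(\lambda)\ge\tfrac12\lambda^2(1-2\lambda)\ge\tfrac12\lambda^2\big(1-\tfrac1{2\phi^2}\big)\ge\tfrac14\lambda^2.\tag{13}$$
Put $y=\lambda\sqrt{\bar s}$ and $d=|y-\phi|$. We claim that
$$\log Z^\lambda\le1+\phi^2/2-d^2/8.\tag{14}$$
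If $s\ge S$, then (13) gives $\log Z^\lambda\le\frac14+\frac{\phi^2}2-\frac{d^2}2+\frac{y^2}{4\phi^2}$, and $(y/\phi)^2\le(1+d)^2\le3+\frac32d^2$. If $s<S$, then $y\le\phi/4$, so $\log Z^\lambda\le\frac14+\frac{\phi^2}4$ while $d\le\phi$. In both cases (14) follows.

Integrating (14) proves the first bound in (b). The second follows by splitting at $y=\phi/2$:
$$\int_{1/(4\phi)}^\infty e^{-(y-\phi)^2/8}\,\frac{dy}y\le e^{-\phi^2/32}\log(2\phi^2)+\frac{2\sqrt{8\pi}}\phi\le\frac C\phi.$$
In (c) we have $y\ge8\phi$. So $Z^\lambda\le e^{\phi y-y^2/4}\le e^{-y^2/8}$, and $\int_8^\infty e^{-y^2/8}\,dy/y<1/2$. ∎

### 5.2. Proof of Theorem 7

Let $\theta=2/(K+1)$.

*Part (a).* Let $v_t$ be the conditional probability that a Rademacher path lies in $\mathcal A$, given its first $t$ steps. If $v_t>0$, its two possible next values are $v_t(1\pm m)$ for some $m\in[0,1]$. By symmetry, assume the step $+1$ gives the larger value. If $m=0$, take a fair step.

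Otherwise choose $H\ge K$ and put $\kappa=(K-1)/(H^2-1)$. Take the step $-H$ with probability $\kappa$, and the steps $\pm1$ with probabilities $(1-\kappa\pm\kappa H)/2$. These are nonnegative, and the step has mean zero and variance $K$. We show that $H$ can be chosen so that
$$\mathcal V:=\frac{1-\kappa+\kappa H}2(1+m)^\theta+\frac{1-\kappa-\kappa H}2(1-m)^\theta\ge1.$$

Write $m=\tanh y$. If $\coth(\theta y/2)\ge K$, take $H=\coth(\theta y/2)$. Then $H\sinh\theta y-\cosh\theta y=1$ and $\kappa=\frac{K-1}2(\cosh\theta y-1)$, so
$$\mathcal V\cosh^\theta y=\cosh\theta y+\kappa=1+\frac{\cosh\theta y-1}\theta.$$
The right side equals $\cosh^\theta y$ at $y=0$. By Jensen's inequality, its derivative satisfies
$$\sinh\theta y=\cosh^\theta y\cdot\frac\theta2\int_{-m}^m(1+z)^{\theta-1}dz\ \ge\ \theta m\cosh^\theta y=\frac d{dy}\cosh^\theta y.$$
So $\mathcal V\ge1$. For larger $m$, keep $H=K$. The step $-1$ then has probability zero, so $\mathcal V$ increases with $m$.

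After a step of size greater than one, set $v_t=0$. Use fair steps whenever $v_t=0$, and after time $n$. Then $M\in\mathcal M_K$, and $v_t^\theta$ is a submartingale ending at the indicator of $\mathcal A$. This proves (a).

*Part (b).* The lower bound follows from (a) and Donsker's theorem, since $\max_{s\le1}|W_s|/b(s)$ has no atoms.

For the upper bound, extend $b$ by constants outside $[0,1]$. Fix $\epsilon\in(0,1)$, and choose $\eta>0$ with $\Pr(\max_{s\le\eta}|W_s|<\epsilon)\ge1-\epsilon$. For $s<1+\eta$ define
$$w(s,x)=\Pr\big(|x+W_{r-s}|<b(r)+\epsilon\ \text{ for all }r\in[s,1+\eta]\big).$$
On the region $|x|<b(s)+\epsilon$, this function is positive and smooth and solves $w_s+\frac12w_{xx}=0$. It vanishes elsewhere. Since $b$ is nondecreasing, $w_s\ge0$. So $w$ and $f=w^\theta$ are concave in $x$ on the region. With $\rho=f_x^2/(4f)$, our choice of $\theta$ gives
$$f_s+\tfrac12f_{xx}+(K-1)\rho=0.\tag{15}$$

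Let $(s,x)$ lie in the compact set $\mathcal K=\{0\le s\le1,\ |x|\le b(s)\}$. By concavity, for every real $y$,
$$f(s,x+y)\le(f+f_xy)_+\le f+f_xy+\rho y^2.\tag{16}$$
We claim that, uniformly over $\mathcal K$ and $\xi\in\mathbb R$,
$$f\Big(s,x+\frac\xi{\sqrt n}\Big)\le f+\frac{f_x\xi}{\sqrt n}+\frac1n\Big[\rho\xi^2-\big(\rho-\tfrac12f_{xx}\big)h(\xi)+o(1)\xi^2\Big].\tag{17}$$
For $|\xi|\le n^{1/4}$ this follows from Taylor's formula, because $\rho-\frac12f_{xx}\ge0$ and $h(\xi)\le\xi^2$. For larger $|\xi|$ it follows from (16), because $h(\xi)\le2n^{-1/4}\xi^2$.

Suppose $t<n$ and $(t/n,M_t/\sqrt n)\in\mathcal K$. Then $((t+1)/n,M_t/\sqrt n)\in\mathcal K$ as well, and we apply (17) there. Using $\mathbb E_t\xi_{t+1}^2\le K$, $\mathbb E_th(\xi_{t+1})\ge1$ and (15),
$$\mathbb E_tf\Big(\frac{t+1}n,\frac{M_{t+1}}{\sqrt n}\Big)\le f\Big(\frac tn,\frac{M_t}{\sqrt n}\Big)+o(1/n),$$
uniformly over $\mathcal M_K$. Sum these inequalities until time $n$ or the first exit from $\mathcal K$. Since $f\ge0$, and $w(1,x)\ge1-\epsilon$ for $|x|\le b(1)$,
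$$(1-\epsilon)^\theta\Pr(\text{no exit})\le w(0,0)^\theta+o(1)\le\Pr\big(|W_s|<b(s)+\epsilon\ \ \forall s\le1\big)^\theta+o(1).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

### 5.3. Proof of Remark 2

We may assume $T$ is an integer. Put $s_j=Se^{j/\phi}$ for $0\le j\le\lceil\phi\log(T/S)\rceil$. Let $\alpha_j+\beta_jt$ be the line through $(s_j,\phi\sqrt{s_j})$ and $(s_{j+1},\phi\sqrt{s_{j+1}})$. The minimum of these lines is at most $\phi\sqrt{t\vee S}$ on $[0,T]$, and
$$2\alpha_j\beta_j=\frac{\phi^2}{2\cosh^2(1/(4\phi))}\ge\frac{\phi^2}2-\frac1{32}.$$
By Ville's inequality, the Rademacher walk reaches each line with probability at most $e^{1/32-\phi^2/2}\le2/3$. Staying below a line is a decreasing event in the signs. By Harris's inequality, the walk stays below all of them up to time $T$ with probability at least $(S/T)^{C\phi e^{-\phi^2/2}}$. This settles $K=1$. For $K>1$, Theorem 7(a) gives a martingale in $\mathcal M_K$ that does so with probability at least $(S/T)^{2C\phi e^{-\phi^2/2}/(K+1)}$. ∎

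## References

1. A. Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639.
2. B. Davis. Divergence properties of some martingale transforms. *Ann. Math. Statist.* 40 (1969).
3. V. H. de la Peña, M. J. Klass, V. K. de la Peña, A. Ly, L. Neishloss and F. Lin. The exact Ville identity with applications to e-values. arXiv:2607.04620.
4. R. Durrett, H. Kesten and G. Lawler. Making money from fair games. In *Random Walks, Brownian Motion, and Interacting Particle Systems*, Birkhäuser (1991).
5. P. Erdős. On the law of the iterated logarithm. *Ann. of Math.* 43 (1942).
6. E. Fisher. On the law of the iterated logarithm for martingales. *Ann. Probab.* 20 (1992).
7. R. F. Gundy. The martingale version of a theorem of Marcinkiewicz and Zygmund. *Ann. Math. Statist.* 38 (1967).
8. O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512.
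9. S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49 (2021).
10. N. C. Jain, K. Jogdeo and W. F. Stout. Upper and lower functions for martingales and mixing processes. *Ann. Probab.* 3 (1975).
11. J. R. Lee, Y. Peres and C. K. Smart. A Gaussian upper bound for martingale small-ball probabilities. arXiv:1405.5980.
12. K. Miyabe and A. Takemura. The law of the iterated logarithm in game-theoretic probability with quadratic and stronger hedges. arXiv:1208.5088.
13. A. Ramdas, J. Ruf, M. Larsson and W. Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
14. H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41 (1970).
15. T. Sasai, K. Miyabe and A. Takemura. Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach. arXiv:1504.06398.
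16. L. A. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.* 38 (1967).
17. A. N. Shiryaev, E. Valkeila and L. Yu. Vostrikova. On lower and upper functions for square integrable martingales. *Tr. Mat. Inst. Steklova* 237 (2002).
18. W. F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* 15 (1970).
19. T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. *Finance Stoch.* 5 (2001).
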